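# Convex Liftings of Lower Subdifferentiable Functions and Their Number of Nonconvex Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for the least $k$ such that a boundedly lower subdifferentiable function of $n$ variables is the partial minimum, over a convex set, of a quasiconvex function of $k$ variables. For a typical such function on a convex body, in the sense of Baire category, the answer is exactly $n$. If the lower subgradient inequality also holds at points of higher value, up to a factor $\kappa$, the worst case is $\min\{n,\kappa^{2/3}\}$ up to absolute constants. As an application, one fixed quasiconvex function of five variables is shown to represent, on a compact convex set and after rescaling of the values, every function that is continuously differentiable and pseudoconvex on a convex neighborhood of that set.

**Key Words.** Lower subgradients, boundedly lower subdifferentiable functions, quasiconvex functions, convex liftings, convexifiability, Baire category.

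## 1. Introduction

A convex objective $f$ is usually passed to a cutting plane method through its epigraph: one minimizes a new variable $z$ over the convex set $f(x)\le z$. Plastria (Ref. 1) observed that this step is not available for boundedly lower subdifferentiable (blsd) functions, and gave an algorithm that avoids it.

Many of the functions built in Ref. 1 are nevertheless nonconvex in a limited way. Corollary 3.1 of that paper produces composites $h(f_1(x),\ldots,f_k(x))$, with $h$ nondecreasing and the $f_i$ convex. Such a composite is the minimum of $h(z)$ over the convex set $f_i(x)\le z_i$, so its nonconvexity is confined to $k$ variables. It is natural to ask whether this is a general phenomenon. If an arbitrary convex set may be used, how many nonconvex variables does a blsd function need?

With $k=1$ and $h$ increasing, this is the convexifiability problem of de Finetti (Ref. 2) and Fenchel (Ref. 3), who showed that it may have no solution; see also Kannai (Ref. 4) and Crouzeix (Ref. 5). Composites with larger $k$ underlie the modeling system of Agrawal and Boyd (Ref. 6). The question resembles the superposition problem solved by Kolmogorov (Ref. 7), but we know of no earlier study of the least possible $k$.

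Section 2 gives the definitions. Section 3 shows that a typical blsd function allows no reduction at all. In Section 4, the lower subgradient inequality is assumed to hold on the whole domain up to a factor $\kappa$. The dimension then ceases to matter: a constant multiple of $\kappa^{2/3}$ variables suffices, and this is best possible. Section 5 shows that five variables suffice for continuously differentiable pseudoconvex functions on compact convex subsets of their open domain.

## 2. Convex Liftings

Throughout, $K\subset E^n$ is convex. As in Ref. 1, $x^0$ is a *lower subgradient* of $f:K\to E$ at $x$ if

$$\langle y-x,x^0\rangle\le f(y)-f(x)\qquad\text{for all }y\in K\text{ with }f(y)<f(x).$$

The function is *blsd with bound* $N$ if it has a lower subgradient of norm at most $N$ at every point. By Theorems 2.1, 2.2 and 3.2 of Ref. 1, such functions on a closed convex set are quasiconvex and $N$-Lipschitz, and their class is closed under finite maxima.

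A *lifting of order* $k\ge1$ of $f$ consists of a convex set $C\subset K\times E^k$ and a quasiconvex *outer function* $h$, defined on a convex set containing the projection of $C$ on $E^k$, such that

$$f(x)=\min\{h(z)\mid (x,z)\in C\},\qquad x\in K. \tag{1}$$

The minimum must be attained. No closedness or boundedness of $C$ is required, and no continuity or monotonicity of $h$. The *order* of $f$ is the least such $k$.

Every quasiconvex $f$ has order at most $n$: take $z=x$ and $h=f$. Restriction to a convex subset does not increase the order. The order is at most $k$ whenever

$$f(x)=\min_u h(f_1(x,u),\ldots,f_k(x,u)), \tag{2}$$

where $h$ is quasiconvex and nondecreasing, the $f_i$ are jointly convex, and $u$ has any dimension. Indeed, let $C$ consist of the pairs $(x,z)$ for which some $u$ satisfies $f_i(x,u)\le z_i$ for all $i$.

Let $\kappa\ge1$. We say that $f$ has *tilt at most* $\kappa$ if, for each $x\in K$, there is a vector $x^0$ such that

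$$\langle y-x,x^0\rangle\le\max\{\Delta,\kappa\Delta\},\qquad \Delta=f(y)-f(x),\qquad\text{for all }y\in K. \tag{3}$$

For $\Delta<0$, this says that $x^0$ is a lower subgradient. For $\kappa=1$, it says that $x^0$ is a subgradient. Condition (3) is a nonsmooth form of the tilted convexity of Martínez-Rubio (Ref. 8). Neither tilt nor order changes under an increasing affine transformation of the values of $f$.

**Theorem 2.1.** The function $f$ has tilt at most $\kappa$ in each of the following cases.

(i) $f$ is blsd with bound $N>0$, and the distance from $y\in K$ to $\{f<t\}$ is at most $\kappa(f(y)-t)/N$ whenever $\inf f<t\le f(y)$.

(ii) $f=\max_i a_i/b_i$, the maximum over an arbitrary index set being attained, where the $a_i$ are convex and subdifferentiable and the $b_i$ are affine with $1\le b_i\le\kappa$ on $K$.

**Proof.** Fix $x$ and put $t=f(x)$.

(i) If $x$ is a minimizer, take $x^0=0$. Otherwise, take a lower subgradient with $\|x^0\|\le N$. The function $\langle\,\cdot-x,x^0\rangle$ is $N$-Lipschitz and negative on $\{f<t\}$. Hence, it is at most $\kappa\Delta$ at any $y$ with $\Delta\ge0$.

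(ii) Let $i$ be active at $x$, and let $x^0$ be a subgradient of $a_i-tb_i$ at $x$. Then

$$\langle y-x,x^0\rangle\le a_i(y)-tb_i(y)\le b_i(y)\Delta\le\max\{\Delta,\kappa\Delta\}.\qquad\square$$

## 3. The Order of a Typical BLSD Function

In this section, $K$ is compact and $f$ is continuous. A *chain* for $f$, of *length* $J$, *ratio* $L>0$ and *gap* $\delta>0$, consists of points $x_0,\ldots,x_J\in K$, vectors $p_j$ with $\|p_j\|\le1$, and numbers $r_j\in[\delta,1]$, such that, for $0\le j<J$:

(a) $\langle y-x_j,p_j\rangle<r_j$ for all $y\in K$ with $f(y)\le\max_{i\le j}f(x_i)$;

(b) $\langle x_i-x_j,p_j\rangle>-r_j$ for $i\le j$;

(c) $\langle x_{j+1}-x_j,p_j\rangle>(2L+1)r_j$.

Thus, the points up to $x_j$ lie in a thin slab at the edge of a level set, and the next point lies far beyond the slab. The inequalities are strict and $K$ is compact. Therefore, with $p_j$ and $r_j$ fixed, a chain remains a chain when its points are moved slightly and $f$ is changed slightly in the uniform norm.

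The following lemma is the source of both of our lower bounds. Its first step transfers linear inequalities to the lifting, as is done for lifts of convex sets by Gouveia, Parrilo and Thomas (Ref. 9). Its second step uses a determinant update familiar from optimal design (Wynn, Ref. 10).

**Lemma 3.1.** Let $f$ have a lifting of order $k$, let $z(x)$ attain the minimum in (1), and let $T\subset f(K)$ be a nondegenerate interval. There exist $\alpha<\beta$ in $T$ and $M\ge1$ with the following property. If $R\ge1$, and all points of a chain satisfy $\alpha\le f(x_j)\le\beta$ and $\|z(x_j)\|\le R$, then

$$\bigl(L/\sqrt{ek}\,\bigr)^J\le(2RM/\delta)^k. \tag{4}$$

**Proof.** Let $H_t$ be the set of points $z$ in the projection of $C$ with $h(z)\le t$. For $t\in T$, these sets are convex, nonempty and increasing. Their dimension takes finitely many values, so there are $\alpha<\beta$ in $T$ such that $H_\alpha$ and $H_\beta$ have the same affine hull $F$.

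Fix $j<J$ and put $t=\max_{i\le j}f(x_i)$. In $F\times E$, consider the convex sets $Q=H_t\times[0,\infty)$ and

$$P=\{(z,u)\mid z\in H_\beta,\ u<\langle y-x_j,p_j\rangle-r_j\text{ for some }y\text{ with }(y,z)\in C\}.$$

If $z\in H_t$ and $(y,z)\in C$, then $f(y)\le t$. Hence, $P$ and $Q$ are disjoint by (a). Some nonconstant affine function $\mu u-m_j(z)$ on $F\times E$ is therefore nonpositive on $P$ and nonnegative on $Q$, and clearly $\mu\ge0$. If $\mu=0$, then $m_j\ge0$ on $H_\beta$ and $m_j\le0$ on $H_t$. Then $m_j$ vanishes on $H_t$, hence on $F$, which is impossible. We may thus take $\mu=1$, and we obtain

$$m_j\le0\text{ on }H_t,\qquad m_j(z)\ge\langle y-x_j,p_j\rangle-r_j\ \text{ for }(y,z)\in C,\ z\in H_\beta. \tag{5}$$

Let $w_j$ be the gradient of $m_j$, taken parallel to $F$. By (5), $-1-\operatorname{diam}K\le m_j\le0$ on $H_\alpha$, and $H_\alpha$ contains a ball of $F$. Hence, $\|w_j\|\le M$, for a constant $M\ge1$ that does not depend on the chain.

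By (5), (b) and (c), the values $m_j(z(x_i))$ lie in $[-2r_j,0]$ for $i\le j$, while $m_j(z(x_{j+1}))\ge2Lr_j$. With $v_i=z(x_i)-z(x_0)$, this gives

$$|\langle v_i,w_j\rangle|\le2r_j\quad(i\le j),\qquad\langle v_{j+1},w_j\rangle\ge2Lr_j.$$

Define positive definite $k\times k$ matrices by

$$V_0=(\delta/M)^2I,\qquad V_{j+1}=\frac{kV_j+v_{j+1}v_{j+1}^T}{k+1}.$$

Since $V_j$ is a convex combination of $V_0$ and the matrices $v_iv_i^T$ with $i\le j$, we have $w_j^TV_jw_j\le4r_j^2$. The Cauchy–Schwarz inequality yields $v_{j+1}^TV_j^{-1}v_{j+1}\ge L^2$, so that

$$\frac{\det V_{j+1}}{\det V_j}=\Bigl(\frac k{k+1}\Bigr)^k\Bigl(1+\frac{v_{j+1}^TV_j^{-1}v_{j+1}}k\Bigr)\ge\frac{L^2}{ek}.$$

Finally, $\det V_0=(\delta/M)^{2k}$, and all eigenvalues of $V_J$ are at most $4R^2$. This proves (4). $\square$

Let now $K$ have nonempty interior, and let $\mathcal B$ be the set of blsd functions on $K$ with bound 1, with the uniform metric. This space is complete. Indeed, if $f_m\to f$, any accumulation point of lower subgradients of the $f_m$ at $x$ is a lower subgradient of $f$ at $x$.

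**Theorem 3.1.** There is a dense $G_\delta$ subset of $\mathcal B$ whose members have order exactly $n$, on $K$ and on every ball contained in $K$.

**Proof.** Put $q=10n2^n$ and $L=q^n/5$. Let $B\subset K$ be an open ball with rational center and radius, and let $J_0\ge1$ be an integer. Denote by $O(B,J_0)$ the set of $f\in\mathcal B$ that have a chain with all points in $B$, of some length $J\ge J_0$, of ratio $L$ and of gap $(2q)^{-J}$. This set is open. We first show that it is dense.

Let $f\in\mathcal B$, let $a$ be the center of $B$, and let $a^0$ be a lower subgradient at $a$ with $\|a^0\|\le1$. Then

$$f(a)+\min\{0,\langle y-a,a^0\rangle\}\le f(y),\qquad y\in K. \tag{6}$$

Let $e_0,\ldots,e_{n-1}$ be the standard basis, and put $p_i=(1-\eta)a^0+\eta e_i$. The determinant of these vectors is a polynomial in $\eta$ that does not vanish at $\eta=1$. We may therefore choose $\eta\in(0,1)$ arbitrarily small, and smaller than the radius of $B$, so that they form a basis. Note that $\|p_i\|\le1$ and $\|p_i-a^0\|\le2\eta$.

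Let $u_0,\ldots,u_{n-1}$ be the dual basis, and put $U=\max\|u_i\|\ge1$. Extend both bases periodically, with period $n$. Define

$$\sigma=\eta q^{-J}/U,\qquad x_j=a+\sigma\sum_{0\le i<j}q^iu_i,\qquad r_j=2\sigma q^{j-n}.$$

Then $\|x_j-a\|<\eta$ for $j\le J$. We take $J\ge J_0$ so large that $(2q)^{-J}\le r_j\le1$ for $0\le j<J$.

Only the terms with $i\equiv j\pmod n$ contribute to a scalar product with $p_j$. Hence,

$$0\le\langle x_j-x_i,p_j\rangle<r_j\quad(i\le j),\qquad\langle x_{j+1}-x_j,p_j\rangle=\tfrac12q^nr_j>(2L+1)r_j. \tag{7}$$

This gives (b) and (c).

To obtain (a), we modify $f$. Put $\nu=\min\{\eta,r_0\}/J$, and

$$\psi_j(y)=f(a)+\eta+(j+1)\nu+\min\{0,\langle y-x_j,p_j\rangle-r_j\},$$

$$g=\max\{f,\psi_0,\ldots,\psi_{J-1}\}.$$

The vector $p_j$ is a lower subgradient of $\psi_j$ everywhere, so $g\in\mathcal B$. By (6),

$$f\le g\le f+\eta(3+2\operatorname{diam}K).$$

We have $f(x_i)\le f(a)+\eta$. For $j\ge i$, (7) gives $\psi_j(x_i)\le f(a)+\eta$. For $j<i$, we have $\psi_j(x_i)\le f(a)+\eta+i\nu$. Hence,

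$$g(x_i)\le f(a)+\eta+i\nu.$$

On the other hand, $\langle y-x_j,p_j\rangle\ge r_j$ implies $g(y)\ge f(a)+\eta+(j+1)\nu$. Thus, (a) holds for $g$, and $O(B,J_0)$ is dense.

By Baire's theorem, the intersection of all the sets $O(B,J_0)$ is a dense $G_\delta$. Let $f$ belong to it, and suppose that $f$ has a lifting of order $k<n$ on a closed ball $K'\subset K$. By (a) and (c), $f$ is not constant on $K'$. Apply Lemma 3.1 on $K'$, with $T=f(K')$.

The nonempty open set

$$\Omega=\{x\in\operatorname{int}K'\mid\alpha<f(x)<\beta\}$$

is the union of the sets $\Omega_R=\{x\in\Omega\mid\|z(x)\|\le R\}$, $R=1,2,\ldots$. By Baire's theorem again, some $\Omega_R$ is dense in a rational ball $B\subset\Omega$. This ball contains chains of arbitrarily large length $J$, and their points may be moved into $\Omega_R$. Taking $J$th roots in (4), and letting $J\to\infty$, we find

$$q^n\le5\sqrt{ek}\,(2q)^k\le5\sqrt{en}\,(2q)^{n-1}.$$

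This contradicts the choice of $q$. $\square$

**Corollary 3.1.** The functions of Theorem 3.1 have no representation (2) with $k<n$. Nor is any of them the pointwise maximum of countably many continuous functions of order less than $n$.

**Proof.** The first assertion is immediate. If $f=\max_m g_m$, the closed sets $\{f=g_m\}$ cover $K$, and one of them contains a ball. $\square$

## 4. Functions of Bounded Tilt

The outer functions of this section are built from curves $\gamma$ for which $\|\gamma(\tau)-\gamma(t)\|^2$ is close to $|\tau-t|$. These are the quasi-helices of Kahane (Ref. 11), who obtained relative error $\epsilon$ in dimension $O(1/\epsilon)$; see also Talagrand (Ref. 12). That estimate would give only order $O(\kappa)$ below, so we prove the one we need.

We start from the Haar expansion used in the Lévy–Ciesielski construction of Brownian motion. We also use Šidák's inequality (Ref. 13), in the manner of Gluskin (Ref. 14). It states that jointly normal centered variables $X_m$ satisfy

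$$\Pr(|X_m|\le b_m\text{ for all }m)\ge\prod_m\Pr(|X_m|\le b_m).$$

**Lemma 4.1.** There is an absolute constant $C_0$ such that, for every integer $d\ge1$, some curve $\gamma:[0,1]\to E^{2d+1}$ satisfies

$$\bigl|\,\|\gamma(\tau)-\gamma(t)\|^2-|\tau-t|\,\bigr|\le C_0d^{-3/2}|\tau-t|\qquad\text{for all }t,\tau.$$

**Proof.** List the dyadic subintervals of $[0,1]$ by nonincreasing length, and write $I\prec I'$ if $I$ comes before $I'$. For $I\prec I'$ with $|I|=2^i|I'|$, put

$$\rho(I,I')=19\cdot2^{i/4}\bigl(1+\operatorname{dist}(I,I')/|I|\bigr).$$

For given $I'$, $i$ and $D\ge0$, at most $3(D+1)$ of these intervals $I$ satisfy $\operatorname{dist}(I,I')\le D|I|$. Since $3\sum_{i\ge0}2^{-i/4}<19$, at most $R$ predecessors of $I'$ have $\rho\le R$. Hence, if the predecessors are numbered $I_1,I_2,\ldots$ by nondecreasing $\rho$, then $\rho(I_m,I')\ge m$.

We choose unit vectors $v_I\in E^{2d}$ recursively. To choose $v_{I'}$, let $G$ be a standard normal vector in a $d$-dimensional subspace orthogonal to the $v_{I_m}$ with $m\le d$. By Šidák's inequality, the probability that

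$$|\langle G,v_{I_m}\rangle|\le\sqrt{8m/d}\qquad\text{for all }m>d$$

is at least

$$\prod_{m>d}(1-e^{-4m/d})\ge\exp\Bigl(-2\sum_{m>d}e^{-4m/d}\Bigr)\ge\exp(-e^{-4}d/2)>e^{-d/100}.$$

Markov's inequality, applied to $\exp(-\|G\|^2/2)$, gives

$$\Pr(\|G\|^2\le d/2)\le e^{d/4}2^{-d/2}<e^{-d/100}.$$

So some value of $G$ meets all the bounds and has $\|G\|^2>d/2$. Take $v_{I'}=G/\|G\|$. Then, for all $I\prec I'$,

$$|\langle v_I,v_{I'}\rangle|\le\varphi(\rho(I,I')),\qquad\varphi(\rho)=\begin{cases}0,&\rho\le d,\\4\sqrt\rho/d,&\rho>d.\end{cases}$$

Let $\chi_I$ be the Haar function of $I$, normalized in $L^2$, and define

$$\gamma(t)=\Bigl(t,\ \sum_Iv_I\int_0^t\chi_I\Bigr).$$

The series converges absolutely. Fix $t<\tau$, and put $\Delta=\tau-t$ and $c_I=\int_t^\tau\chi_I$. Parseval's identity reads $\Delta^2+\sum c_I^2=\Delta$. The error to be estimated is therefore at most

$$2\sum_{I\prec I'}|c_Ic_{I'}|\,\varphi(\rho(I,I')). \tag{8}$$

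The coefficient $c_I$ vanishes unless $t$ or $\tau$ is interior to $I$. With $u=|I|/\Delta$, it satisfies

$$|c_I|\le\sqrt\Delta\,\min\{u^{1/2},u^{-1/2}\}.$$

The values of $u$ lie in a geometric progression of ratio 2. For each $u$ and $i$, at most four pairs contribute to (8). They have $\operatorname{dist}(I,I')\le\Delta$, so that

$$\rho(I,I')\le\bar\rho:=38\cdot2^{i/4}\max\{1,1/u\}.$$

Fix $i$. If $u\le1$, then $|c_Ic_{I'}|\le2^{-i/2}u\Delta=38\cdot2^{-i/4}\Delta/\bar\rho$. The corresponding term vanishes unless $\bar\rho>d$, and is then at most

$$152\cdot2^{-i/4}\Delta\,d^{-1}\bar\rho^{-1/2}.$$

The sum over these $u$ is $O(2^{-i/4}d^{-3/2}\Delta)$.

If $u>1$, then $|c_Ic_{I'}|\le\Delta\min\{2^{-i/2},2^{i/2}/u\}$. The sum of these bounds over $u$ is at most $(i+2)2^{-i/2}\Delta$. Moreover,

$$\varphi(\bar\rho)\le4\bar\rho\,d^{-3/2}=152\cdot2^{i/4}d^{-3/2}.$$

These terms contribute $O((i+2)2^{-i/4}d^{-3/2}\Delta)$. Summation over $i\ge0$ completes the proof. $\square$

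We now turn such a curve into a family of half-spaces. Suppose that $\gamma:[0,1]\to E^{k-1}$ satisfies

$$a_1|\tau-t|\le\|\gamma(\tau)-\gamma(t)\|^2\le a_2|\tau-t|, \tag{9}$$

where $a_1>0$. Choose $\lambda>a_2$, and define

$$Z(t)=(\gamma(t),\ \|\gamma(t)\|^2+\lambda t),\qquad w(t)=\frac{(-2\gamma(t),\ 1)}{\lambda-a_1}.$$

Expanding the square gives

$$A(t,\tau):=\langle Z(\tau)-Z(t),w(t)\rangle=\frac{\|\gamma(\tau)-\gamma(t)\|^2+\lambda(\tau-t)}{\lambda-a_1}.$$

Consequently,

$$c\le\frac{A(t,\tau)}{\tau-t}\le1\quad(\tau<t),\qquad\kappa_0\le\frac{A(t,\tau)}{\tau-t}\le b\quad(\tau>t), \tag{10}$$

where

$$c=\frac{\lambda-a_2}{\lambda-a_1}>0,\qquad\kappa_0=\frac{\lambda+a_1}{\lambda-a_1}>1,\qquad b=\frac{\lambda+a_2}{\lambda-a_1}.$$

At every $t$, the curve $Z$ thus leaves a hyperplane faster than it approached it. This is what allows one linear function of $Z$ to dominate the broken linear function in (3).

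**Theorem 4.1.** There is an absolute constant $C_1$ with the following property. For each $\kappa\ge1$, there are $k\le C_1\kappa^{2/3}$ and a blsd function $h_\kappa:E^k\to E$, of tilt at most $7\kappa$, such that every $f:K\to[0,1]$ of tilt at most $\kappa$, in any dimension, has a lifting with outer function $h_\kappa$.

**Proof.** Put $\epsilon=1/(2\kappa)$. Lemma 4.1, with $d=\lceil(2C_0\kappa)^{2/3}\rceil$, gives (9) with $a_1=1-\epsilon$, $a_2=1+\epsilon$ and $k=2d+2$. Take $\lambda=1+2\epsilon$. Then

$$c=1/3,\qquad\kappa_0=(4\kappa+1)/3\ge\kappa,\qquad b=(4\kappa+3)/3.$$

Let $g(r)=\min\{r/c,r/b\}$, and define

$$h_\kappa(z)=\max_{0\le t\le1}\bigl[t+g(\langle z-Z(t),w(t)\rangle)\bigr].$$

Suppose that $t$ attains the maximum at $z$. For any $z'$, there is a slope $\sigma\in[1/b,1/c]$ such that

$$h_\kappa(z')-h_\kappa(z)\ge\sigma\langle z'-z,w(t)\rangle.$$

Hence, $w(t)/c$ satisfies (3) at $z$, with constant $b/c\le7\kappa$. Since $w$ is bounded, $h_\kappa$ is blsd.

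By (10), $g(A(t,\tau))\le\tau-t$, with equality at $t=\tau$. Therefore,

$$h_\kappa(Z(\tau))=\tau. \tag{11}$$

Given $f$, let $C$ be the convex hull of the points $(y,Z(f(y)))$, $y\in K$. By (11), it remains only to show that $h_\kappa(z)\ge f(x)$ for $(x,z)\in C$. Write $(x,z)$ as a convex combination of such points, with weights $\theta_j$ and first components $y_j$. Put $t=f(x)$ and $\Delta_j=f(y_j)-t$. By (10) and (3),

$$\langle z-Z(t),w(t)\rangle=\sum\theta_jA(t,f(y_j))\ge\sum\theta_j\max\{\Delta_j,\kappa\Delta_j\}\ge\sum\theta_j\langle y_j-x,x^0\rangle=0.$$

It follows that $h_\kappa(z)\ge t$. $\square$

In particular, a bounded maximum of ratios as in Theorem 2.1(ii) has order at most $C_1\kappa^{2/3}$, whatever the numbers of ratios and of variables.

The function $h_\kappa$ is a maximum of concave-convex composites, as in Section 5 of Ref. 1, but with a continuum of terms. It also shows that Theorem 4.1 is sharp.

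**Theorem 4.2.** On any cube containing $Z([0,1])$, the function $h_\kappa$ has order at least $(\kappa/20)^{2/3}$.

**Proof.** Consider a lifting of order $\ell$, and apply Lemma 3.1 with $T=[0,1]$. By Baire's theorem, there is an $R\ge1$ such that the set

$$T_R=\{t\mid\|z(Z(t))\|\le R\}$$

is dense in an interval $(a,a+s)\subset(\alpha,\beta)$. Put

$$\theta=10\sqrt\ell/\kappa,\qquad L=e\sqrt{e\ell},\qquad W=\max\{1,\max_t\|w(t)\|\}.$$

Note that $\kappa\theta>2L+1$.

For any $J$, choose successively $s_J,s_{J-1},\ldots,s_0$ such that

$$s/2<s_J<s,\qquad1+\theta\le s_{j+1}/s_j\le1+2\theta,\qquad t_j:=a+s_j\in T_R.$$

Set $x_j=Z(t_j)$, $p_j=w(t_j)/W$ and $r_j=s_j/W$. By (11), $h_\kappa(x_j)=t_j$.

If $h_\kappa(y)\le t_j$, then $\langle y-x_j,p_j\rangle\le0$, which gives (a). By (10),

$$\langle x_i-x_j,p_j\rangle\ge(t_i-t_j)/W>-r_j\quad(i\le j),\qquad\langle x_{j+1}-x_j,p_j\rangle\ge\kappa\theta r_j,$$

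which gives (b) and (c). We thus have a chain of ratio $L$ and gap $s(1+2\theta)^{-J}/(2W)$.

Letting $J\to\infty$ in (4), we obtain $e\le(1+2\theta)^\ell$. Hence,

$$1\le2\theta\ell=20\,\ell^{3/2}/\kappa.\qquad\square$$

**Corollary 4.1.** The largest order of a blsd function of tilt at most $\kappa$ on a convex body of $E^n$ lies between two positive absolute multiples of $\min\{n,\kappa^{2/3}\}$.

**Proof.** The upper bound follows from the trivial lifting and Theorem 4.1, after rescaling the values. For the lower bound, put $\kappa'=\min\{\kappa/7,(n/C_1)^{3/2}\}$. If $\kappa'<1$, then $\min\{n,\kappa^{2/3}\}$ is bounded by an absolute constant, and there is nothing to prove. Otherwise, $h_{\kappa'}$ has tilt at most $\kappa$ and depends on at most $n$ variables. Add dummy variables if necessary, and apply Theorem 4.2. $\square$

## 5. Application

Let $f$ be continuously differentiable on an open convex set $U\subset E^n$. Assume that it is *pseudoconvex*, that is, $f(y)<f(x)$ implies $\langle y-x,\nabla f(x)\rangle<0$. Then $f$ is quasiconvex, and $f(y)\le f(x)$ implies $\langle y-x,\nabla f(x)\rangle\le0$ (Mangasarian, Ref. 15).

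Let $K\subset U$ be compact and convex. Leaving aside the constant case, we rescale the values so that $f(K)=[0,1]$. The tilt of $f$ may be large, but a weight on the right side of (3) brings it as close to 1 as desired.

**Lemma 5.1.** For every $\kappa>1$, there is a function $s:K\to[0,\infty)$, positive exactly where $f>0$, with the following property. For each $x\in K$ with $f(x)>0$, some vector $x^0$ satisfies

$$\langle y-x,x^0\rangle\le s(y)\max\{\Delta,\kappa\Delta\},\qquad\Delta=f(y)-f(x),\qquad\text{for all }y\in K. \tag{12}$$

**Proof.** Translate so that $0\in K$ and $f(0)=0$. Define $\eta\in(0,1)$ by $\kappa=(1+\eta)/(1-\eta)$. Where $f(y)>0$, pseudoconvexity gives $D(y):=\langle y,\nabla f(y)\rangle>0$. Put

$$Q(x,y)=\langle y-x,\nabla f(x)\rangle/D(x).$$

Fix $a\in(0,1]$, and let $K_a=\{y\in K\mid f(y)\ge a\}$. We claim that, for some $r\ge0$,

$$D(y)Q(x,y)\le e^{r\Delta}(\Delta+\eta|\Delta|),\qquad x,y\in K_a. \tag{13}$$

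Note that the right side is nondecreasing in $r$.

Put $\mu=1+(\Delta+\eta|\Delta|)/D(y)$. The function $D$ has a positive minimum on $K_a$, and $\nabla f$ is uniformly continuous near $K$. Hence, as $\Delta\to0$, we have $\mu>0$, $y/\mu\in U$, and

$$f(y/\mu)=f(y)-(\mu-1)D(y)+o(|\Delta|)=f(x)-\eta|\Delta|+o(|\Delta|),$$

uniformly for $x,y\in K_a$. So there is a $\Delta_0>0$ such that $|\Delta|\le\Delta_0$ implies $f(y/\mu)\le f(x)$. Then $\langle y/\mu-x,\nabla f(x)\rangle\le0$, that is, $Q(x,y)\le\mu-1$. This is (13) with $r=0$.

For $\Delta\ge\Delta_0$, the left side of (13) is bounded, while the right side tends uniformly to infinity with $r$. For $\Delta\le-\Delta_0$, the left side is at most a negative constant, by pseudoconvexity and compactness, while the right side tends uniformly to zero. The claim follows.

Let $r(a)$ be the least admissible $r\ge0$, and put $W(a)=\exp(-(1-a)r(a))$. Since $r(a)$ is nonincreasing,

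$$W(a')\ge W(a)e^{r(a)(a'-a)},\qquad0<a\le a'\le1.$$

Apply this and (13), with $a$ and $a'$ the smaller and the larger of $f(x)$ and $f(y)$. For either sign of $\Delta$, we obtain

$$W(f(x))\,D(y)\,Q(x,y)\le W(f(y))(\Delta+\eta|\Delta|).$$

Since $\Delta+\eta|\Delta|=(1-\eta)\max\{\Delta,\kappa\Delta\}$, this is (12) with

$$x^0=W(f(x))\nabla f(x)/D(x),\qquad s(y)=(1-\eta)W(f(y))/D(y).$$

Where $f(y)=0$, put $s(y)=0$. Then (12) holds by pseudoconvexity. $\square$

**Theorem 5.1.** There is a lower semicontinuous quasiconvex function $h:E^5\to[0,1]$ with the following property. If $f$ is continuously differentiable and pseudoconvex on an open convex set $U\subset E^n$, and $K\subset U$ is compact and convex with $f(K)=[0,1]$, then $f$ has a lifting on $K$ with outer function $h$.

**Proof.** Assouad (Ref. 16) proved that $[0,1]$, with the metric $|\tau-t|^p$, $0<p<1$, has a bi-Lipschitz embedding in $E^m$ whenever $m>1/p$. Hence, some curve in $E^3$ satisfies (9). With $\lambda=2a_2$, we obtain maps $Z,w:[0,1]\to E^4$ satisfying (10), for an absolute constant $\kappa_0>1$. For $(\zeta,\sigma)\in E^4\times E$, define

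$$h(\zeta,\sigma)=\sup\bigl(\{0\}\cup\{t\in[0,1]\mid\langle\zeta-\sigma Z(t),w(t)\rangle>0\}\bigr).$$

Its nonempty level sets are intersections of closed half-spaces, so $h$ is quasiconvex and lower semicontinuous. We have $h(0,0)=0$ and, by (10),

$$h(\sigma Z(\tau),\sigma)=\tau\qquad\text{for }\sigma>0.$$

Take $s$ from Lemma 5.1, with $1<\kappa<\kappa_0$. Let $C$ be the convex hull of the points

$$(y,\ s(y)Z(f(y)),\ s(y)),\qquad y\in K.$$

At each of these points, $h$ takes the value $f(y)$.

Let $(x,\zeta,\sigma)$ be a convex combination of them, with weights $\theta_j>0$ and first components $y_j$. Put $t=f(x)$ and $\Delta_j=f(y_j)-t$. We must show that $h(\zeta,\sigma)\ge t$, and may assume that $t>0$. By (10) and (12),

$$\langle\zeta-\sigma Z(t),w(t)\rangle=\sum\theta_js(y_j)A(t,f(y_j))\ge\sum\theta_js(y_j)\max\{\Delta_j,\kappa\Delta_j\}\ge0.$$

If some $\Delta_j$ is positive, the first inequality is strict, because $\kappa<\kappa_0$. Hence, $h(\zeta,\sigma)\ge t$.

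Otherwise, the second inequality forces $\Delta_j=0$ whenever $s(y_j)>0$. At least one such $j$ exists, because $f$ is quasiconvex and $t>0$. Then $\sigma>0$ and $\zeta=\sigma Z(t)$, so that $h(\zeta,\sigma)=t$. $\square$

## 6. Concluding Remarks

A bound on the lower subgradients suffices for the convergence of the cutting plane algorithm of Ref. 1, but it typically does not allow a single nonconvex variable to be removed. Bounded tilt, or continuous differentiability together with pseudoconvexity, makes the number of such variables independent of the dimension.

These are statements about representation. The sets $C$ constructed above are convex hulls of infinitely many points, and we make no claim about the cost of computing with them. For maxima of linear ratios, it would be useful to have liftings of order $O(\kappa^{2/3})$ with an efficient separation procedure.

We have not determined the best constants in Corollary 4.1, nor whether the number five in Theorem 5.1 can be lowered.
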